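# Reading Dependent Channels One at a Time: The Adaptivity Gain in Active Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sequential change detection for $K$ dependent data sources, of which only $m$ can be sampled at each time instant. Existing policies name all $m$ sources before seeing any of their current values. We ask how much is gained by reading them one at a time, so that each choice can use values from the same instant. The gain is the factor by which the optimal detection delay shrinks as the false alarm rate vanishes. It equals $1$ for independent sources, and its supremum over Gaussian pre- and post-change distributions is exactly $m$. Our main results concern independent Gaussian sources that become correlated, with coefficients in a finite set. When this set is $\{\rho\}$ or $\{\pm\rho\}$, the largest gain over all correlation patterns, on any number of sources, is asymptotic to $\frac{2\rho}{-\log(1-\rho)}\log m$ as $m\to\infty$. With $r$ positive coefficients it is still of order $\log m$, with a constant below $2r$ that we determine exactly when they are equally spaced. Finally, for a single coefficient, the largest gain is of order $\min\{m,\log(m/\rho)\}$, uniformly over $m\ge2$ and $0<\rho\le1/2$.

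## I. Introduction

A monitoring system often has many more sensors than it can afford to read. It must then decide where to look as well as when to raise an alarm. Xu, Mei and Moustakides [2] treated this problem for independent streams. General formulations with controlled sensing appear in [3], [4], and a recent survey is [5].

Chaudhuri, Fellouris and Tajer [1] allowed the sources to be dependent at each time instant. They showed that no policy sampling $m$ sources per instant can accumulate evidence faster than the largest Kullback–Leibler (KL) information number of a set of $m$ sources. Their Round Robin CUSUM attains this rate in several models. One of these is a block model, in which disjoint groups of $m$ Gaussian sources become equicorrelated.

In that formulation the sampled set depends only on earlier instants. For independent sources this restriction costs nothing to first order. For dependent sources, however, the first values read at an instant indicate which unread values are likely to be informative. This indication expires at the next instant, because the data are independent over time. A controller that polls sensors holding their current measurements can use it without taking any additional samples.

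The question of this paper is the following: *by how much can the optimal delay decrease if the $m$ sources of each instant are read one at a time?* We call the limiting ratio of the two optimal delays the *adaptivity gain*. The table gives its largest value in each model, with no restriction on the number of sources.

| Model | Largest gain |
|---|---|
| Independent sources, or a Gaussian mean shift | $1$ |
| Emerging Gaussian correlations in $\{\rho\}$ or $\{\pm\rho\}$, $m\to\infty$ | $\sim\frac{2\rho}{-\log(1-\rho)}\log m$ |
| Emerging Gaussian correlations equal to $\rho\le1/2$, all $m\ge2$ | $\asymp\min\{m,\log(m/\rho)\}$ |
| Arbitrary Gaussian distributions | $m$ |
| Arbitrary distributions on an alphabet of size $q$ | $q^{m-1}$ |

The second and third rows are the main results. They concern the correlation model of [1], and the block model turns out to be extremal for the second row. Thus, in a model where Round Robin CUSUM is asymptotically optimal, reading one at a time shortens the delay by a factor of order $\log m$. No other correlation pattern allows a larger leading constant.

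We are not aware of earlier work on this comparison in change detection. Castro, Lugosi and Savalle [6] detect correlations by adapting across independent realizations. Tajer, Heydari and Poor [7] design sequential tests that read a single realization of a Markov network node by node. The closest mathematical precedent is due to Aaronson and Ambainis [8]. They show that $\Omega(\varepsilon^{-1}/\log(K/\varepsilon))$ adaptive queries are needed to distinguish $K$ Gaussian variables with correlations at most $\varepsilon$ in magnitude from independent ones. They also show that adaptivity helps polynomially when $K$ is unrestricted. We use the same Gram–Schmidt martingales, but our bounds do not involve $K$, and they compare with the best fixed set for the same distribution.

To remove $K$, we describe each source by the steps at which a prediction rule errs on it. This device comes from online learning [9], [10]. The new points are that the number of errors is controlled by the number of positive coefficients, and that the last error can be charged to a single source. For the bound that is uniform in $\rho$, we also use a theorem of Jin, Milojević, Tomon and Zhang [11] on the least eigenvalue of a graph.

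Section II sets up the problem. Sections III and IV identify the optimal delay by standard arguments. Section V treats general distributions, and Section VI treats a change in correlation. Section VII concludes, and the proofs are in the appendices.

We write $[n]:=\{1,\dots,n\}$, and $\mathcal K_m$ for the family of $m$-element subsets of $[K]$. The principal submatrix of $R$ indexed by $E$ is $R_E$. Logarithms are natural, and
$$\psi(x):=-\tfrac12\log(1-x),\qquad 0\le x<1 .$$

## II. Problem Formulation

### A. Multi-channel change-point model

The vectors $X_n=(X_n^1,\dots,X_n^K)$, $n\ge1$, are independent. They have a known distribution $F$ for $n\le\nu$ and a distribution $G$ for $n>\nu$. The change point $\nu\ge0$ is unknown, and $G$ is an unknown member of a finite family $\mathcal G$. We write $\mathbb P_\nu^G$ for the resulting measure, and $\mathbb P_\infty$ when there is no change.

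### B. Sampling control within a time instant

Fix $2\le m\le K$. A *plan* $\tau$ reads distinct coordinates $k_1,\dots,k_m$ of one vector $X$. The label $k_1$ is deterministic, and $k_t$ is a measurable function of $X^{k_1},\dots,X^{k_{t-1}}$. The values read form the *record*, and we put $S_\tau:=\{k_1,\dots,k_m\}$. A plan is *fixed* if all its labels are deterministic.

A *policy* chooses a plan at every instant, using earlier records and possibly independent randomization. It raises an alarm at a stopping time $T$ of the resulting filtration $(\mathcal F_n)$. The policies of [1] are those that use only fixed plans.

### C. Change detection criteria

We require $\mathbb E_\infty[T]\ge\gamma$. The delays of Lorden [12] and Pollak [13] are, respectively,
$$\overline D^G:=\sup_{\nu}\operatorname{ess\,sup}\mathbb E_\nu^G[(T-\nu)^+\mid\mathcal F_\nu],\qquad \underline D^G:=\sup_\nu\mathbb E_\nu^G[T-\nu\mid T>\nu].$$
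The criterion of [1] conditions on part of the past, so it lies between these two. Our results hold for all three criteria.

### D. Distributional assumptions

For $G\in\mathcal G$ and $E\in\mathcal K_m$, we assume that the marginals $G^E$ and $F^E$ are mutually absolutely continuous, and we set $\xi_G^E:=\log(dG^E/dF^E)$. We also assume
$$V:=\max_{G,H\in\mathcal G}\sum_{E\in\mathcal K_m}\mathsf E_G\big[(\xi_H^E)^2\big]<\infty .$$
Both assumptions hold for nondegenerate Gaussian distributions.

The event $\{S_\tau=E\}$ is determined by $X^E$. Hence the log-likelihood ratio of the record of $\tau$ is
$$\xi_G^\tau:=\sum_{E\in\mathcal K_m}\mathbf 1\{S_\tau=E\}\,\xi_G^E ,$$
and $\mathsf E_G[(\xi_H^\tau)^2]\le V$ for every plan. Define $\mathcal I^E(G):=\mathsf E_G[\xi_G^E]$, $\mathcal I^\tau(G):=\mathsf E_G[\xi_G^\tau]$, and
$$\mathcal I_m(G):=\max_{E\in\mathcal K_m}\mathcal I^E(G),\qquad \mathcal I_m^*(G):=\sup_\tau\mathcal I^\tau(G),\qquad \Gamma_m(G):=\frac{\mathcal I_m^*(G)}{\mathcal I_m(G)}\ge1 .$$
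We assume $\mathcal I_m(G)>0$, and we omit $G$ when it is clear from the context.

## III. Universal Asymptotic Lower Bound

A plan can be viewed as an action in the sense of controlled sensing. This section and the next therefore follow known lines [1], [3], [14]. We include short proofs because there are infinitely many plans.

**Theorem III.1 (Lower bound).** For every $G\in\mathcal G$, uniformly over policies with $\mathbb E_\infty[T]\ge\gamma$,
$$\underline D^G\ge(1+o(1))\frac{\log\gamma}{\mathcal I_m^*(G)}\qquad\text{as }\gamma\to\infty .$$
For policies that use only fixed plans, the same holds with $\mathcal I_m(G)$ in the denominator.

*Proof.* See Appendix A. ∎

## IV. A Round Robin Policy over Plans

### A. Description of the policy

Let $b:=\lceil(\log\gamma)^{1/3}\rceil$. For each $H\in\mathcal G$, choose a plan $\tau_H$ with $\mathcal I^{\tau_H}(H)\ge\mathcal I_m^*(H)-1/b$. Set $Y_0=0$. The $j$th cycle of the policy has three steps.

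1. Use each $\tau_H$ in turn for $b$ instants. Let $\hat H$ maximize the observed average of $\xi_H^{\tau_H}$.
2. Use $\tau_{\hat H}$ for $b^2$ instants. Let $W_j$ be the sum of $\xi_{\hat H}^{\tau_{\hat H}}$ over these instants.
3. Set $Y_j=\max\{Y_{j-1},0\}+W_j$, and stop if $Y_j\ge\log\gamma$.

### B. Performance analysis

**Theorem IV.1 (Upper bound).** This policy has $\mathbb E_\infty[T]\ge\gamma$ and, for every $G\in\mathcal G$,
$$\overline D^G\le(1+o(1))\frac{\log\gamma}{\mathcal I_m^*(G)} .$$
If each $\tau_H$ is instead a best fixed plan for $H$, the same holds with $\mathcal I_m(G)$ in the denominator.

*Proof.* See Appendix A. ∎

**Corollary IV.1.** For every $G\in\mathcal G$, the optimal delay with fixed plans, divided by the optimal delay with arbitrary plans, tends to $\Gamma_m(G)$ as $\gamma\to\infty$. A single policy realizes this gain for all $G\in\mathcal G$.

The rest of the paper determines how large $\Gamma_m$ can be.

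## V. The Gain for General Distributions

**Theorem V.1.** Let $m\ge2$. The suprema below are over $K$, $F$ and $G$.

1. If $F$ and $G$ are both product measures, or are Gaussian with the same covariance matrix, then $\Gamma_m=1$.
2. For sources with values in an alphabet of size $q\ge2$, we have $\sup\Gamma_m=q^{m-1}$.
3. For nondegenerate Gaussian $F$ and $G$, we have $\sup\Gamma_m=m$.

*Proof.* See Appendix B. ∎

The Gaussian examples that approach $m$ use many different covariances. The next section shows that the answer changes when only finitely many are available.

## VI. Change in Correlation

We now adopt the model of [1, Sec. VI]. Let $\mathcal R\subset(-1,1)\setminus\{0\}$ be finite, and let
$$F=N_K(0,I),\qquad G=N_K(0,R),\tag{1}$$
where $R\ne I$ is positive definite, has unit diagonal, and has off-diagonal entries in $\mathcal R\cup\{0\}$. Define the largest gain
$$\overline\Gamma_m(\mathcal R):=\sup\{\Gamma_m(G):K\ge m,\ G\text{ as in (1)}\}.$$

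For a plan $\tau$, let $\mu_t$ and $1-q_t$ be the conditional mean and variance of $X^{k_t}$ under $G$, given the values already read. The chain rule for KL divergence gives
$$\mathcal I^\tau=\frac12\,\mathsf E_G\sum_{t=1}^m\big(\mu_t^2-q_t-\log(1-q_t)\big),\qquad \mathcal I^E=-\frac12\log\det R_E .\tag{2}$$
A plan therefore gains by finding sources whose conditional means are large in magnitude.

### A. Sampling two or three sources

For $m=2$ there is no gain. The only nonzero term of (2) is $q_2(X^{k_1})^2-q_2-\log(1-q_2)$, which increases with $q_2=R_{k_1k_2}^2$ whatever value was read first. A gain appears at $m=3$.

**Example VI.1.** Let four sources form two independent pairs, each with correlation $\rho$. Then $\mathcal I_3=\psi(\rho^2)$. Read one source from each pair, and then the partner of the one with larger magnitude. For independent standard normal $Z,Z'$ we have $\mathsf E\max\{Z^2,Z'^2\}=1+2/\pi$. Hence this plan has information $\psi(\rho^2)+\rho^2/\pi$. At $\rho=0.7$ the gain exceeds $1.46$, so the first-order delay falls by almost a third.

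### B. Sampling many sources

Let $\rho_1<\dots<\rho_r$ be the positive elements of $\mathcal R$, where $r\ge1$, and put $\rho_0:=0$.

**Theorem VI.1 (Logarithmic gain).** We have
$$\max_{\ell\in[r]}\frac{\big(\sum_{j=1}^\ell\sqrt{\rho_j-\rho_{j-1}}\big)^2}{\psi(\rho_\ell)}\le\liminf_{m\to\infty}\frac{\overline\Gamma_m(\mathcal R)}{\log m}\le\limsup_{m\to\infty}\frac{\overline\Gamma_m(\mathcal R)}{\log m}\le\max_{\ell\in[r]}\frac{\ell\rho_\ell}{\psi(\rho_\ell)}<2r .$$

*Proof.* See Appendix D. ∎

The two bounds coincide when the positive coefficients are equally spaced.

**Corollary VI.1.** If $\rho_j=j\rho$ for $j\in[r]$, then, whatever negative elements $\mathcal R$ contains,
$$\overline\Gamma_m(\mathcal R)\sim\max_{\ell\in[r]}\frac{\ell^2\rho}{\psi(\ell\rho)}\,\log m .$$
In particular, for the two sets $\{\rho\}$ and $\{\pm\rho\}$ considered in [1],
$$\overline\Gamma_m(\{\rho\})\sim\overline\Gamma_m(\{\pm\rho\})\sim\frac{2\rho}{-\log(1-\rho)}\,\log m .\tag{3}$$

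**Remark VI.1.** The gain (3) is attained in the block model of [1, Sec. VI-B] with $m$ affected blocks, and two rounds of reading suffice. Each block has a common factor that is redrawn at every instant. The first round spends $o(m)$ readings to find a block whose factor is about $\sqrt{2\log m}$ standard deviations above zero. The second round spends the remaining readings in that block. This is the case $\ell=1$ of the construction in Lemma C.4.

### C. Dependence on the strength of correlation

For fixed $\rho$, positive definiteness restricts the graph of correlated pairs. As $\rho\to0$, every graph eventually becomes admissible, and gains of order $m$ become possible. The next theorem describes the whole transition.

**Theorem VI.2 (Uniform order of the gain).** There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $0<\rho\le1/2$,
$$c\min\{m,\log(m/\rho)\}\le\overline\Gamma_m(\{\rho\})\le C\min\{m,\log(m/\rho)\}.$$

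*Proof.* See Appendix E. ∎

Thus the largest gain remains of order $\log m$ when $\rho$ is polynomially small in $m$. It has order $m$ only when $\rho$ is exponentially small.

## VII. Concluding Remarks and Future Directions

For dependent sources, the optimal delay depends on whether the readings of one instant can guide one another. We have found the largest possible effect for finite alphabets and for Gaussian distributions. In the correlation model of [1], we have shown that it is logarithmic in the sampling budget, however many sources there are.

These results are first-order in $\gamma$, with $K$ and $m$ held fixed as $\gamma\to\infty$. The policy of Section IV cycles through all of $\mathcal G$, so its lower-order terms can be large. The gain also depends on the pattern: it equals $1$ whenever at most $m$ sources become correlated.

For unequally spaced coefficients, the bounds of Theorem VI.1 differ by a factor of at most $r$, and we do not know the exact constant. We also do not know whether Theorem VI.2 holds for $\{\pm\rho\}$.

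## Appendix A. Proofs of the Delay Bounds

*Proof of Theorem III.1.* We follow Lai [14]. Fix $\epsilon\in(0,1/2)$, put $N:=\lfloor(1-2\epsilon)\log\gamma/\mathcal I_m^*\rfloor$, and take $\gamma$ large. Some multiple $\nu$ of $N$ satisfies
$$\mathbb P_\infty(T>\nu)>0,\qquad\mathbb P_\infty(T\le\nu+N\mid T>\nu)\le2N/\gamma .$$
Otherwise $\mathbb P_\infty(T>jN)\le(1-2N/\gamma)^j$ for all $j$, which gives $\mathbb E_\infty[T]\le\gamma/2$.

Continue sampling arbitrarily after $T$. Let $Z$ be the sum of the log-likelihood ratios of the records at times $\nu+1,\dots,\nu+N$. Under $\mathbb P_\nu^G$, each summand has conditional mean at most $\mathcal I_m^*$ and conditional variance at most $V$. Change measure on $\{Z\le(1-\epsilon)\log\gamma\}$, and use Chebyshev's inequality on the complement. This yields
$$\mathbb P_\nu^G(T\le\nu+N\mid T>\nu)\le2N\gamma^{-\epsilon}+\frac{NV}{(\epsilon\log\gamma)^2}\to0 .$$
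Hence $\underline D^G\ge(1-o(1))N$, and we let $\epsilon\to0$. For fixed plans, replace $\mathcal I_m^*$ by $\mathcal I_m$ throughout. ∎

*Proof of Theorem IV.1.* Under $\mathbb P_\infty$, the $W_j$ are i.i.d. with $\mathbb E_\infty e^{W_j}=1$. Put $\Lambda_0=0$ and $\Lambda_j=(1+\Lambda_{j-1})e^{W_j}$. Then $\Lambda_j-j$ is a martingale and $\Lambda_j\ge e^{Y_j}$ for $j\ge1$. By optional stopping, the expected number of cycles is at least $\gamma$.

Now consider a cycle that starts after the change. Let $d_H:=\mathsf E_G[\xi_H^{\tau_H}]$, and let $\hat d_H$ be the corresponding average in step 1. Since $d_{\hat H}\ge d_G-2\max_H|\hat d_H-d_H|$,
$$\mathsf EW_j\ge b^2\Big(\mathcal I_m^*(G)-b^{-1}-2|\mathcal G|\sqrt{V/b}\Big),\qquad\mathsf EW_j^2\le b^4V .$$
The increments of such cycles are i.i.d. and independent of $\mathcal F_\nu$, and $Y_j$ dominates their partial sums. Wald's identity and Lorden's overshoot inequality [15] give
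$$\overline D^G\le(b^2+b|\mathcal G|)\Big(1+\frac{\log\gamma}{\mathsf EW_j}+\frac{\mathsf EW_j^2}{(\mathsf EW_j)^2}\Big).$$
The claim follows because $b\to\infty$ and $b^2=o(\log\gamma)$. The proof for fixed plans is identical. ∎

## Appendix B. Proof of Theorem V.1

From here on we consider a single vector $X$. Let $D_t$ be the KL divergence between the conditional distributions of $X^{k_t}$ under $G$ and $F$, given the values already read. Then $\mathcal I^\tau=\mathsf E_G\sum_tD_t$. The labels $k_1,\dots,k_t$ are determined by those values, so the conditional distributions are the same as if the labels had been fixed.

*Part 1.* In both cases $D_t$ depends only on the labels. Hence $\sum_tD_t=\mathcal I^{S_\tau}\le\mathcal I_m$.

*Part 2.* The set $S_\tau$ takes at most $q^{m-1}$ values. Since $\phi(x):=x\log x-x+1$ is nonnegative,
$$\mathcal I^\tau=\sum_E\mathsf E_F\big[\phi(e^{\xi_G^E})\mathbf 1\{S_\tau=E\}\big]\le q^{m-1}\mathcal I_m .$$

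For sharpness we use the familiar addressing construction. Let $N=q^{m-1}$. Take $m-1$ sources forming an address $U\in[q]^{m-1}$, and one further source $Y_a$ for each address $a$. Let $F$ be uniform, and let $dG/dF=1+\epsilon h(Y_U)$, where $h$ has mean $0$ and variance $1$ on $[q]$. Reading $U$ and then $Y_U$ gives information $(1+o(1))\epsilon^2/2$ as $\epsilon\to0$.

Suppose $E$ contains $i$ address symbols, denoted by $U'$, and $m-i$ sources $Y_a$ with $a\in J$. Its likelihood ratio is $1+\epsilon\sum_{a\in J}F(U=a\mid U')h(Y_a)$. The terms of the sum are orthogonal under $F$, and their total variance is $(m-i)q^i/N^2\le1/N$. Thus $\mathcal I_m\le(1+o(1))\epsilon^2/(2N)$.

*Part 3, upper bound.* Let $\varepsilon_t$ be $X^{k_t}$ standardized by its conditional mean and variance under $G$. These innovations are i.i.d. standard normal under $G$. The conditional variances under $F$ and $G$ depend only on the labels, and the conditional means are affine in the earlier innovations. Therefore
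$$D_t=c_t+\big\langle b_t,(1,\varepsilon_1,\dots,\varepsilon_{t-1})\big\rangle^2,$$
where $c_t\ge0$ and $b_t$ depend only on $k_1,\dots,k_t$. Taking expectations for a fixed sequence of labels shows that $\sum_t(c_t+\|b_t\|^2)=\mathcal I^{\{k_1,\dots,k_m\}}$. By the Cauchy–Schwarz inequality,
$$\sum_tD_t\le\Big(1+\sum_{s<m}\varepsilon_s^2\Big)\mathcal I_m ,$$
and so $\mathcal I^\tau\le m\mathcal I_m$.

*Part 3, sharpness.* Fix $\epsilon>0$. Choose unit vectors $u_1,\dots,u_J\in\mathbb R^m$ with $\max_j\langle u_j,z\rangle^2\ge(1-\epsilon)\|z\|^2$ for all $z$. Choose $w_1,\dots,w_J\in\mathbb R^{m-1}$ so that any $m-1$ vectors among them and the coordinate vectors are linearly independent. The sources are the coordinates of $U\sim N_{m-1}(0,I)$ and
$$Y_j=M^j\langle w_j,U\rangle+Z_j,\qquad j\in[J].$$
Given $U$, the $Z_j$ are independent normal variables with unit variance. Their means are $0$ under $F$ and $\langle u_j,(1,U)\rangle$ under $G$. Reading $U$ and then the best $Y_j$ gives information at least $(1-\epsilon)m/2$, for every $M$.

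Let $E\in\mathcal K_m$, and let $j$ be the least index with $Y_j$ in $E$. Divide each other $Y_i$ in $E$ by $M^i$. An invertible linear map of the $m-1$ sources other than $Y_j$ then yields $\hat U=U+O(M^{-j-1})$, where the error is in $L^2$ under both distributions. Hence
$$\hat Z:=Y_j-M^j\langle w_j,\hat U\rangle=Z_j+O(1/M).$$
The pair $(\hat U,\hat Z)$ is an invertible linear function of $X^E$. As $M\to\infty$, it converges to the nondegenerate Gaussian vector $(U,Z_j)$. By continuity of the Gaussian KL formula, $\mathcal I^E\to\frac12\mathsf E\langle u_j,(1,U)\rangle^2=\frac12$. Thus $\liminf_{M\to\infty}\Gamma_m\ge(1-\epsilon)m$. ∎

## Appendix C. Some Useful Lemmas for the Correlation Model

Fix $G$ as in (1); all expectations are under $G$. Let $\overline{\mathcal R}:=\mathcal R\cup\{0,1\}$, and let $\Delta$ be the least distance between two of its elements. Define $\theta\in(0,1)$ by
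$$\mathcal I_m=m\psi(\theta),\qquad\text{that is,}\qquad\min_{E\in\mathcal K_m}\det R_E=(1-\theta)^m .\tag{4}$$

Write $R_{ij}=\langle v_i,v_j\rangle$ and $X^k=\langle v_k,g\rangle$, with unit vectors $v_k$ and $g\sim N_K(0,I)$. For a plan, let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $v_{k_1},v_{k_2},\dots$. Given the first $t-1$ readings, $e_t$ is known and $\varepsilon_t:=\langle e_t,g\rangle$ is standard normal. Moreover,
$$\mu_t=\sum_{s<t}\langle v_{k_t},e_s\rangle\varepsilon_s,\qquad q_t=\sum_{s<t}\langle v_{k_t},e_s\rangle^2,\qquad\prod_{t=1}^m(1-q_t)=\det R_{S_\tau}.\tag{5}$$

**Lemma C.1.** For every plan, $\sum_tq_t\le m\theta$ and
$$\frac12\sum_t\big(\mathsf EX^{k_t}\big)^2\le\mathcal I^\tau\le\mathcal I_m+\frac12\mathsf E\sum_t\mu_t^2 .$$

*Proof.* The first claim follows from (4), (5) and the arithmetic–geometric mean inequality. For the upper bound, use $-\sum_t\log(1-q_t)\le2\mathcal I_m$ in (2). For the lower bound, use $-q-\log(1-q)\ge0$ and $\mathsf E\mu_t^2\ge(\mathsf E\mu_t)^2=(\mathsf EX^{k_t})^2$. ∎

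**Lemma C.2.** Either $\Gamma_m=1$ or $\mathcal I_m\ge m\Delta^2/6$.

*Proof.* Join two sources when they are correlated. If at most $m$ sources are non-isolated, a set containing them carries the full divergence of $G$ from $F$. Then $\Gamma_m=1$ by data processing.

Otherwise, list the non-isolated sources component by component, so that each has an earlier neighbor unless it is first in its component. At least $\lfloor m/2\rfloor\ge m/3$ of the first $m$ have an earlier neighbor, and hence have $q_t\ge\Delta^2$. These $m$ sources have information at least $\frac12\sum_tq_t$. ∎

A *predictor* $p$ assigns a real number to each finite sequence of distinct sources. Along a given sequence, $p$ *follows* a source $y$ for $t$ steps if
$$p(k_1,\dots,k_s)=R_{yk_s}\qquad\text{for all }s\le t .$$
A list of predictors, with repetitions allowed, *covers* $U\subseteq[K]$ if the following holds. For every sequence $k_1,\dots,k_m$ of distinct sources, one can assign distinct entries of the list to the steps $t$ with $k_t\in U$, so that the entry assigned to $t$ follows $k_t$ for $t-1$ steps.

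**Lemma C.3.** Suppose that a list of at most $L$ predictors covers $[K]\setminus B$, where $L\ge m$. Then, for every $\delta\in(0,1]$,
$$\mathcal I_m^*\le\mathcal I_m+\frac{|B|}2+m(\theta+\delta)\log\frac{L}{m\delta^2}+3m\delta .$$

*Proof.* Fix a plan and a predictor $p$. If $p$ follows some source $y$ for $s$ steps, put $a_s:=\langle v_y,e_s\rangle$. Otherwise put $a_s:=0$. The choice of $y$ is immaterial, because $e_s$ lies in the span of $v_{k_1},\dots,v_{k_s}$. Thus $a_s$ is determined by the first $s-1$ readings. Bessel's inequality, applied to a source that $p$ follows longest, gives $\sum_sa_s^2\le1$.

Let $M_t:=\sum_{s\le t}a_s\varepsilon_s$ and $V_t:=\sum_{s\le t}a_s^2$. Following Robbins [16], integrate the martingale $\exp(xM_t-x^2V_t/2)$ over $x\sim N(0,1/\delta)$. This gives the mean-one martingale
$$\sqrt{\frac{\delta}{\delta+V_t}}\exp\Big(\frac{M_t^2}{2(\delta+V_t)}\Big).$$
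By the maximal inequality, $Z_p:=\max_tM_t^2/(\delta+V_t)$ satisfies $\mathsf P(Z_p>z)\le\sqrt{2/\delta}\,e^{-z/2}$. Hence
$$\mathsf E(Z_p-z)^+\le3\delta^{-1}e^{-z/2},\qquad z\ge0 .$$

If $p$ is assigned to step $t$, then (5) gives $\mu_t=M_{t-1}$ and $q_t=V_{t-1}$. Therefore $\mu_t^2\le(q_t+\delta)z+2(Z_p-z)^+$. Each entry is assigned at most once, so Lemma C.1 gives
$$\mathsf E\sum_{t:\,k_t\notin B}\mu_t^2\le m(\theta+\delta)z+6L\delta^{-1}e^{-z/2}.$$
For the other steps, conditional Jensen's inequality gives
$$\mathsf E\sum_{t:\,k_t\in B}\mu_t^2\le\mathsf E\sum_{t:\,k_t\in B}(X^{k_t})^2\le|B| .$$
Take $z=2\log(L/(m\delta^2))$ and apply Lemma C.1. ∎

The next lemma uses a hierarchical Gaussian field of the kind introduced by Derrida [17]. Put $d_j:=\rho_j-\rho_{j-1}$. Let $g_b$ be the expected maximum of $b$ independent standard normal variables, so that $g_b^2\sim2\log b$.

**Lemma C.4.** For $\ell\in[r]$ and positive integers $n,b$ with $\ell nb<m$,
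$$\overline\Gamma_m(\mathcal R)\ge\Big(1-\frac{\ell nb}{m}\Big)\frac{g_b^2}{2\psi(\rho_\ell)}\Big(\sum_{j=1}^\ell\frac{d_j}{\sqrt{d_j+1/n}}\Big)^2 .$$

*Proof.* Take a rooted tree of depth $\ell+1$ in which every internal node has $2m$ children. Give each non-root node $u$ an independent centered normal variable $Z_u$. Its variance is $d_j$ at depth $j\le\ell$, and $1-\rho_\ell$ at a leaf. The sources are the leaves, and the value of a source is the sum along its path from the root. All correlations lie in $\{0,\rho_1,\dots,\rho_\ell\}$. Since $R\succeq(1-\rho_\ell)I$, we have $\mathcal I_m\le m\psi(\rho_\ell)$.

The plan starts at the root. At stage $j\in[\ell]$, it takes $b$ children of the current node below which nothing has been read. Below each such child $u$, it reads $n$ leaves reached through distinct children of $u$. It then moves to the child with the largest average.

Apart from a common term, these averages are $Z_u+N_u$, with $N_u\sim N(0,(1-\rho_j)/n)$. Given the earlier record, all these variables are independent and have their original distributions. By Gaussian regression, the selected $Z_u$ has mean $d_jg_b/\sqrt{d_j+(1-\rho_j)/n}$.

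Finally, the plan reads $m-\ell nb$ unread leaves of the last node. Each has mean at least $g_b\sum_{j\le\ell}d_j/\sqrt{d_j+1/n}$. Lemma C.1 completes the proof. ∎

## Appendix D. Proof of Theorem VI.1

The lower bound follows from Lemma C.4 with $n=\lceil\log m\rceil$ and $b=\lfloor m/\log^2m\rfloor$. For the upper bound, we construct a short list of predictors. Fix $0<\epsilon<\Delta^2/8$, and put $\rho_{r+1}:=1$.

### A. Levels

For nonempty $C\subseteq[K]$, let $w(C)$ be the point of least norm in the convex hull of $\{v_y:y\in C\}$. Put
$$h(C):=\|w(C)\|^2\in[0,1],\qquad C_{x,c}:=\{y\in C:R_{xy}=c\}.$$
If $\emptyset\ne C'\subseteq C$, minimality gives $\langle w(C')-w(C),w(C)\rangle\ge0$. Hence $h(C')\ge h(C)+\|w(C')-w(C)\|^2$. In particular, as in the margin argument for the perceptron [18],
$$h(C')\ge h(C)+\big(c-\langle w(C),v_x\rangle\big)^2\qquad\text{if }\emptyset\ne C'\subseteq C_{x,c}.\tag{6}$$

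Call $C$ *settled* if $h(C)$ is within $\epsilon$ of an element of $\overline{\mathcal R}$. That element is unique, and we call it the *level* of $C$. Since $h(C)\ge0$, the level belongs to $\{\rho_0,\dots,\rho_{r+1}\}$.

**Lemma D.1.** Every nonempty set of sources can be partitioned into at most $P:=|\overline{\mathcal R}|^{1/\epsilon^2}$ settled sets.

*Proof.* Suppose that $C$ is not settled. We have $\langle w(C),v_y\rangle\ge h(C)$ for every $y\in C$, and a convex combination of these numbers equals $h(C)$. So some $x\in C$ has $\langle w(C),v_x\rangle=h(C)$.

Split $C$ into the sets $C_{x,c}$ with $c\in\overline{\mathcal R}$. Every such $c$ differs from $h(C)$ by more than $\epsilon$. By (6), $h$ increases by more than $\epsilon^2$ on each nonempty part. Repeat on the parts that are not settled. Since $h\le1$, the depth of the recursion is at most $\epsilon^{-2}$. ∎

For a settled set $C$ and a source $x$, let the *default* be an element of $\overline{\mathcal R}$ nearest to $\langle w(C),v_x\rangle$, with ties broken in a fixed way.

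**Lemma D.2.** If $c\in\overline{\mathcal R}$ is not the default, then every settled subset of $C_{x,c}$ has a higher level than $C$.

*Proof.* We have $|c-\langle w(C),v_x\rangle|\ge\Delta/2$. By (6), $h$ increases by at least $\Delta^2/4>2\epsilon$. ∎

### B. Sets of high level are small

**Lemma D.3.** There are $N\ge2$ and $m_0$, depending only on $\epsilon$, with the following property. For $m\ge m_0$, there is a set $B$ of at most $m$ sources such that every $C\subseteq[K]\setminus B$ with $h(C)\ge\theta+2\epsilon$ has fewer than $N$ elements.

*Proof.* Choose $N\ge2$ with $eN\epsilon^{-1}(1-\epsilon)^{N-1}\le1$. We may assume $\theta+2\epsilon\le1$, so that $\beta:=1-\theta-\epsilon\ge\epsilon$.

Call $Q$ *dense* if $|Q|=N$ and $h(Q)\ge\theta+2\epsilon$. Testing on the all-ones vector shows that the largest eigenvalue of $R_Q$ then lies in $[N(\theta+2\epsilon),N]$. The other eigenvalues sum to at most $N(\beta-\epsilon)$. Hence
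$$\det R_Q\le N\Big(\frac{N(\beta-\epsilon)}{N-1}\Big)^{N-1}\le eN\beta^{N-1}(1-\epsilon)^{N-1}\le\beta^N .$$

Suppose there were $\lfloor m/N\rfloor$ disjoint dense sets, and let $E\in\mathcal K_m$ contain them. Fischer's determinant inequality would give
$$\det R_E\le\beta^{m-N}\le(1-\theta)^m(1-\epsilon)^m\epsilon^{-N}.$$
This contradicts (4) for $m\ge m_0(\epsilon)$.

Let $B$ be the union of a maximal family of disjoint dense sets. Then $|B|\le m$, and no dense set avoids $B$. Since $h$ does not decrease on passing to subsets, the claim follows. ∎

Let $\ell$ be the number of $j\in[r]$ with $\rho_j\le\theta+3\epsilon$. Then
$$\text{every settled }C\subseteq[K]\setminus B\text{ of level at least }\rho_{\ell+1}\text{ has }|C|<N .\tag{7}$$
For $\ell<r$ this follows from Lemma D.3. For $\ell=r$, such a set is a singleton, because any set with two elements has $h\le1-\Delta/2<1-\epsilon$.

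### C. Construction of the predictors

For each nonempty set of sources, fix an ordered partition as in Lemma D.1. A *code* consists of:

- an initial part of $[K]\setminus B$;
- at most $\ell+1$ corrections $(s,c,i)$, with increasing steps $s\in[m]$, values $c\in\overline{\mathcal R}$ and indices $i\le P$;
- a rank in $[N]$, if there are exactly $\ell+1$ corrections.

A code is *long* if it has $\ell+1$ corrections, and *short* otherwise.

The predictor of a code maintains a settled set $C$, starting from the initial part. At a step $s$ with no correction, it outputs the default for $C$ and $k_s$. At a correction $(s,c,i)$, it outputs $c$ and replaces $C$ by the $i$th part of $C_{k_s,c}$. After correction $\ell+1$, it selects the element $y\in C$ of the given rank, and outputs $R_{yk_s}$ at all later steps. If an instruction cannot be carried out, it outputs $0$ from then on.

Fix a sequence $k_1,\dots,k_m$ and a step $t$ with $y:=k_t\notin B$. Start from the part containing $y$, and run through the steps $s<t$. Whenever the default differs from $R_{yk_s}$, record the correction that keeps $y$ in the current set. Stop recording after $\ell+1$ corrections. By Lemma D.2, the level at that point is at least $\rho_{\ell+1}$, so (7) allows us to specify $y$ by its rank. The resulting predictor follows $y$ for $t-1$ steps.

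Along the fixed sequence, a long code determines $y$, so it arises for at most one $t$. We therefore obtain a covering list by including each long code once and each short code $m$ times. There are $O(m^{\ell+1})$ long codes and $O(m^\ell)$ short codes. Thus we may take $L=C_1m^{\ell+1}$, where $C_1\ge1$ depends only on $\mathcal R$ and $\epsilon$.

### D. Completion of the proof

Apply Lemma C.3 with $\delta=1/\log m$. For large $m$,
$$\mathcal I_m^*\le\mathcal I_m+\ell\theta m\log m+C_2m\log\log m .$$
Dividing by $\mathcal I_m=m\psi(\theta)$ and using Lemma C.2, we obtain
$$\Gamma_m(G)\le\frac{\ell\theta}{\psi(\theta)}\log m+C_3\log\log m .$$
The constants $C_2,C_3$ and the threshold on $m$ depend only on $\mathcal R$ and $\epsilon$.

The function $x/\psi(x)$ is continuous, decreasing and less than $2$ on $(0,1)$. If $\ell\ge1$, then $\theta\ge\rho_\ell-3\epsilon>0$. Consequently,
$$\limsup_{m\to\infty}\frac{\overline\Gamma_m(\mathcal R)}{\log m}\le\max_{\ell\in[r]}\frac{\ell(\rho_\ell-3\epsilon)}{\psi(\rho_\ell-3\epsilon)} .$$
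Letting $\epsilon\to0$ completes the proof. ∎

## Appendix E. Proof of Theorem VI.2

Put $\lambda:=1/\rho\ge2$, and write $R=I+\rho A$, where $A$ is the adjacency matrix of the graph of correlated pairs. Every induced subgraph has least eigenvalue greater than $-\lambda$. The vectors $u_k:=\sqrt\lambda\,v_k$ have Gram matrix $\lambda I+A$.

### A. Structure of neighborhoods

We use the following case of [11, Theorem 1.2]. It is needed only for the upper bound in Theorem VI.2.

**Theorem (Jin, Milojević, Tomon and Zhang).** There is an absolute constant $d_0$ such that every graph with average degree $d\ge d_0$ and least eigenvalue at least $-d^{1/20}$ contains a clique of size at least $d^{4/5}$.

For fixed $\lambda$, decompositions like the next one go back to Hoffman; see [19]. We need a version whose bounds are polynomial in $\lambda$.

**Lemma E.1.** There is an absolute constant $C_0$ such that the following holds with $D:=\lceil\lambda^{C_0}\rceil$. The neighborhood of any source $x_0$ can be partitioned into at most $3\lambda$ parts so that, for every part $C$ and every source $x$,
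$$\min\{|C_{x,0}|,|C_{x,\rho}|\}<D .\tag{8}$$

*Proof.* Put $n:=\lceil25\lambda^3\rceil$ and $\alpha:=2\lambda^2/n$, so that $\lambda\alpha\le2/25$.

*Step 1: any $D$ neighbors of $x_0$ contain an $n$-clique.* Let $U$ be such a set, and let $d$ be the average degree of the graph it induces. Then
$$D^2=\Big\langle u_{x_0},\sum_{y\in U}u_y\Big\rangle^2\le\lambda D(\lambda+d).$$
So $d\ge D/\lambda-\lambda\ge\max\{d_0,\lambda^{20}\}$ for a suitable $C_0$. The cited theorem gives a clique of size at least $\lambda^{16}\ge n$.

*Step 2: every source is adjacent to few or almost all members of an $n$-clique $Q$.* Let $w_Q:=n^{-1}\sum_{y\in Q}u_y$, so that $\|w_Q\|^2=1+(\lambda-1)/n\le1+\alpha/2$. Suppose $x\notin Q$ has $a$ neighbors in $Q$. Put
$$z:=\sum_{y\in Q}(A_{xy}-a/n)u_y,\qquad s:=a(n-a)/n .$$
Then $\langle u_x,z\rangle=s$ and $\|z\|^2=(\lambda-1)s$. The Cauchy–Schwarz inequality gives $s\le\lambda^2$, so $\min\{a,n-a\}\le2\lambda^2=\alpha n$. It follows that
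$$Q^*:=\{x:\langle u_x,w_Q\rangle\ge1-\alpha\}$$
contains $Q$, and that $\langle u_x,w_Q\rangle\le\alpha$ for every $x\notin Q^*$.

*Step 3: the partition.* While at least $D$ neighbors of $x_0$ remain, choose an $n$-clique $Q_j$ among them, and remove all remaining neighbors in $Q_j^*$ as a new part. Any neighbors left at the end form one last part, which satisfies (8) trivially.

Suppose $J$ cliques are chosen. For $i<j$, the clique $Q_j$ avoids $Q_i^*$, so $\langle w_{Q_i},w_{Q_j}\rangle\le\alpha$. Hence
$$J^2=\Big\langle u_{x_0},\sum_jw_{Q_j}\Big\rangle^2\le\lambda(J+\alpha J^2).$$
This gives $J\le2\lambda$, so there are at most $3\lambda$ parts.

*Step 4: verification of (8).* Suppose (8) fails for a part $C\subseteq Q^*$ and a source $x$. By Step 1, there are $n$-cliques $Q'\subseteq C_{x,\rho}$ and $Q''\subseteq C_{x,0}$. Since $Q'\subseteq Q^*$,
$$\|w_{Q'}-w_Q\|^2\le2+\alpha-2(1-\alpha)=3\alpha ,$$
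and likewise for $Q''$. Then $1=\langle u_x,w_{Q'}-w_{Q''}\rangle\le2\sqrt{3\lambda\alpha}\le\sqrt{24/25}$, a contradiction. ∎

### B. Proof of the upper bound

Fix a partition as in Lemma E.1 for every neighborhood. To follow a source $y$ that has not yet been read, a predictor proceeds in three phases.

1. It outputs $0$ until the first step $s$ at which $k_s$ is adjacent to $y$. There it outputs $\rho$. The code records $s$ and the part $C$ of the neighborhood of $k_s$ that contains $y$.
2. At each later step $s'$, it outputs the value $c\in\{0,\rho\}$ for which $C_{k_{s'},c}$ is larger, with ties resolved in favor of $0$. At the first step where this is wrong for $y$, it outputs the other value. The code records that step and the rank of $y$ in the other set, which has fewer than $D$ elements by (8).
3. From then on it knows $y$, and it outputs the correct correlations.

Each code defines a predictor as in Appendix D. At most $1+3\lambda m$ codes do not reach phase 3, and we list each of them $m$ times. At most $3\lambda Dm^2$ codes reach phase 3. Each of these determines $y$ along a given sequence, so we list it once. This gives a list covering $[K]$ with $L=7\lambda Dm^2$.

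By Lemma C.2 we may assume $m\rho^2\le6\mathcal I_m$, since $\Delta=\rho$ here. Also $m\theta\le2\mathcal I_m$. Lemma C.3 with $B=\emptyset$ and $\delta=\rho^2$ now yields
$$\Gamma_m(G)\le19+8\log(7\lambda^5Dm)\le C\log(m/\rho).$$
The bound $\Gamma_m(G)\le m$ is part 3 of Theorem V.1.

### C. Proof of the lower bound

Let $\ell:=\lfloor\min\{m/2,\log_4\lambda\}\rfloor$, and suppose $\ell\ge1$. We use an addressing construction in the spirit of [8]. A *group* has $\ell$ address sources and, for each $S\subseteq[\ell]$, $\ell$ data sources adjacent exactly to the address sources in $S$. There are no other edges. Take $m$ disjoint groups.

We have $\|A\|\le\ell2^{\ell/2}\le4^\ell/2\le\lambda/2$, so $R$ is positive definite. For $E\in\mathcal K_m$, the eigenvalues of $\rho A_E$ lie in $[-\frac12,\frac12]$ and sum to zero. On this interval $-\log(1+x)\le-x+x^2$. Since $E$ spans at most $m\ell$ edges,
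$$\mathcal I^E\le\tfrac12\rho^2\operatorname{tr}(A_E^2)\le\rho^2m\ell .$$

In each of $\lfloor m/(2\ell)\rfloor$ groups, read the address values $U_1,\dots,U_\ell$. Then read the $\ell$ data sources belonging to $S=\{i:U_i>0\}$. Spend any remaining readings arbitrarily. This selects at least $m/4$ data sources, each with mean $\rho\,\mathsf E\sum_iU_i^+=\rho\ell/\sqrt{2\pi}$. By Lemma C.1, the gain is at least $\ell/(16\pi)$. Since the gain is always at least $1$, we obtain, also when $\ell=0$,
$$\overline\Gamma_m(\{\rho\})\ge c'\min\{m,\log\lambda\}$$
for an absolute constant $c'>0$. If $\lambda\ge\sqrt m$, then $\log(m\lambda)\le3\log\lambda$, and the claim follows.

If $\lambda<\sqrt m$, apply Lemma C.4 with $\ell=1$, $n=\lceil\lambda\rceil$ and $b=\lfloor m/(2n)\rfloor$. For $m$ above an absolute constant we have $b\ge m^{1/3}$. Since $\psi(\rho)\le\rho$, the gain is at least $g_b^2/8\ge c''\log m$. This suffices because $\log(m\lambda)\le\frac32\log m$. The remaining bounded values of $m$ are covered by $\overline\Gamma_m\ge1$. ∎
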